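# The limits of adaptive estimation of a spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rousseau and Kruijer [14] obtained adaptive posterior rates for the spectral density of a Gaussian time series, using priors confined to a Sobolev ball, and asked whether this constraint can be removed. We determine what can be estimated, with or without such a constraint, when the series need not be Gaussian. Let $\mathcal F$ be any family of spectral densities lying between two positive multiples of a fixed one. We prove that a parameter can be estimated consistently from every ergodic series with spectral density in $\mathcal F$ if and only if it is a continuous function of the autocovariances. The proof of necessity uses Szemerédi's theorem on arithmetic progressions. For causal functions of i.i.d. variables, and log-integrable densities, the condition becomes continuity in $L_1$. In the FEXP-model, the Gaussian posterior is consistent for every ergodic series whose spectral density is in the support of a fixed constrained prior. Without the constraint, no procedure estimates the spectral density consistently for all ergodic series, and none estimates the long-memory parameter consistently for all causal functions of i.i.d. variables.

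*Keywords:* adaptive estimation, ergodic time series, long memory, FEXP-model, posterior consistency, Szemerédi's theorem

## 1. Introduction

Consider a real, centred, strictly stationary series $X=(X_t)_{t\in\mathbb Z}$ with finite variance and spectral density $f$, so that
$$E X_tX_{t+j}=\gamma_f(j)=\int e^{\mathrm ij\lambda}f(\lambda).$$
Integrals over the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ are taken with respect to normalised Lebesgue measure. The FEXP-model consists of the densities
$$f_{d,\theta}(\lambda)=|1-e^{\mathrm i\lambda}|^{-2d}\exp\Big\{\sum_{j\ge0}\theta_j\cos(j\lambda)\Big\},\qquad \theta\in\Theta(\beta,L)=\Big\{\theta:\sum_{j\ge 0}\theta_j^2(1+j)^{2\beta}\le L\Big\}, \tag{1.1}$$
with long-memory parameter $|d|<1/2$ and smoothness $\beta>1/2$. A prior $\pi$ and the Gaussian likelihood of $\mathbf X=(X_1,\dots,X_n)$ give the posterior
$$d\pi(f\mid \mathbf X)\propto e^{-nC_n(f)/2}\,d\pi(f),\qquad nC_n(f)=\log\det T_n(f)+\mathbf X'T_n(f)^{-1}\mathbf X, \tag{1.2}$$
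where $T_n(f)=(\gamma_f(j-k))_{j,k\le n}$.

For Gaussian data, Rousseau et al. [13] found a contraction rate for this posterior in the loss $l(f,g)=\int(\log f-\log g)^2$, and Rousseau and Kruijer [14] showed that it adapts to $\beta$. In both papers the prior lives on a Sobolev ball of known radius. The rate-exact result of Gao and Zhou [2] also needs a known bound on the radius. The rate in [14] does not deteriorate as $L$ grows, and its authors ask whether one can take $L=\infty$.

Behind this lies a more basic question: does such a constraint supply information that the data cannot? We study it for series that need not be Gaussian, to which (1.2) is often applied. By the ergodic theorem, every autocovariance of an ergodic series can be estimated, and hence so can every continuous function of the autocovariances. Our main result is that nothing else can, on any family of densities lying between two positive multiples of a fixed one. On the family of all densities between 1 and 2, for example, neither the spectral density nor the innovation variance has a consistent estimator. We also give the corresponding criteria for causal functions of i.i.d. variables and for Gaussian series. In the FEXP-model, a known bound $L$ turns out to be sufficient for consistency under ergodicity, and no method can dispense with it.

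Pötscher [11] showed that the spectral density at a point and the long-memory parameter cannot be estimated *uniformly* over large models. Our negative results concern a single fixed series, so they exclude pointwise consistency as well. The closest results of this kind concern other quantities. Adams and Nobel [1] ruled out universal estimation of the marginal density of an ergodic series, Nobel et al. [7] recovered consistency from a known bound on its variation, and Györfi et al. [3] treated forecasting. Ornstein and Weiss [8] showed that entropy is the only isomorphism invariant that can be estimated universally. Topological conditions for testing between sets of ergodic laws are given by Nobel [6] and Ryabko [15]. As far as we know, no characterisation of the estimable spectral parameters has been published, and none of the above results excludes a universally consistent spectral density estimator.

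We borrow from this literature the idea of making a series imitate other series on longer and longer stretches. The new difficulty is that all these series must have *prescribed* spectral densities, while switching between stretches blurs the spectrum. We build the series from sinusoids, so that periodic switching replaces each frequency by an arithmetic progression of frequencies. Szemerédi's theorem then allows us to fit these progressions under an arbitrary prescribed density.

**Notation:**
A spectral density is an even, nonnegative, integrable function on $\mathbb T$. We write $|E|$ for the normalised measure of $E\subset\mathbb T$, and $\|\cdot\|_p$ for $L_p$ and $\ell_p$ norms. The metric
$$\rho(f,g)=\sum_{j\ge0}2^{-j}\min\{1,|\gamma_f(j)-\gamma_g(j)|\}$$
describes convergence of each autocovariance. The periodogram is $I_n(\lambda)=n^{-1}|\sum_{t\le n}X_te^{-\mathrm it\lambda}|^2$. For an ergodic series, $\int vI_n\to\int vf$ almost surely, simultaneously for all continuous $v$.

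## 2. Main results

Let $\mathcal F$ be a family of spectral densities, and let the parameter $\Phi$ be a map from $\mathcal F$ to a metric space. We consider three classes of centred stationary series with finite variance:

- $\mathcal E$, the ergodic series;
- $\mathcal B$, the causal Bernoulli shifts $X_t=H(\varepsilon_t,\varepsilon_{t-1},\dots)$, with $H$ measurable and the $\varepsilon_t$ i.i.d.;
- $\mathcal N$, the Gaussian series.

For a class $\mathcal C$, call $\Phi$ *$\mathcal C$-estimable* if some sequence of estimators $\hat\Phi_n(X_1,\dots,X_n)$ converges in probability to $\Phi(f)$ for every series in $\mathcal C$ with spectral density $f\in\mathcal F$. Estimators may be randomised. A draw from a consistent posterior is such an estimator, so our negative statements apply to every prior and every likelihood.

**Theorem 2.1.** *Suppose that for some spectral density $f_*$ with $\int f_*>0$ and some constant $C_0$,*
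$$f_*\le f\le C_0f_*\qquad\text{for all }f\in\mathcal F. \tag{2.1}$$

*(a) $\Phi$ is $\mathcal E$-estimable if and only if it is $\rho$-continuous on $\mathcal F$. In that case it has an almost surely consistent estimator.*

*(b) If $\log f_*$ is integrable, $\Phi$ is $\mathcal B$-estimable if and only if it is $L_1$-continuous on $\mathcal F$.*

*(c) A real-valued $\Phi$ is $\mathcal N$-estimable if and only if it is a pointwise limit of $\rho$-continuous functions on $\mathcal F$.*

*In (a) and (b), continuity is sufficient for every family $\mathcal F$, without (2.1).*

The substance of the theorem is the necessity in (a) and (b). Part (c), included for comparison, is a time-series version of the criterion of Le Cam and Schwartz [5]. Necessity follows from the next result, which requires less than (2.1).

**Theorem 2.2.** *Let $f,f_1,f_2,\dots$ be spectral densities with $\rho(f_i,f)\to0$ and $f_*\le f_i\le C_0f$, where $f_*$ is a spectral density with $\int f_*>0$. Let $\varphi_n:\mathbb R^n\to[0,1]$ be Borel functions.*

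*(a) Suppose that $E\varphi_n(X_1,\dots,X_n)\to1$ for every $X\in\mathcal E$ whose spectral density is one of the $f_i$. Then some $X\in\mathcal E$ with spectral density $f$ satisfies*
$$\limsup_n E\varphi_n(X_1,\dots,X_n)\ge \frac1{8C_0}. \tag{2.2}$$
*This remains true if, in both the assumption and the conclusion, $X$ is restricted to the form $Y+W$, where $W$ is Gaussian with spectral density $f_*/2$, and $Y$ is ergodic, independent of $W$ and bounded by $4\{C_0\gamma_f(0)\}^{1/2}$.*

*(b) Assume in addition that $\log f_*$ is integrable and $\|f_i-f\|_1\to0$. If $E\varphi_n\to1$ for every $X\in\mathcal B$ whose spectral density is one of the $f_i$, then (2.2) holds for some $X\in\mathcal B$ with spectral density $f$.*

The last sentence of (a) shows that the obstruction has nothing to do with heavy tails. We now return to the FEXP-model.

**Theorem 2.3.** *(a) Fix $\beta>1/2$, $L<\infty$ and $0<\tau<1/2$. Give $\mathcal G=[-\frac12+\tau,\frac12-\tau]\times\Theta(\beta,L)$ the metric $|d-d'|+\|\theta-\theta'\|_1$. Let $\pi$ be a prior on $\mathcal G$, not depending on $n$, whose support contains $(d_o,\theta_o)$. For every ergodic series with spectral density $f_o=f_{d_o,\theta_o}$, the posterior (1.2) of every neighbourhood of $(d_o,\theta_o)$ tends to one in probability.*

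*(b) Fix $a>0$. Let $\mathcal F$ consist of the constant $1$ and the densities $e^{a\cos(j\lambda)}/\int e^{a\cos\lambda}$, $j\ge1$. On $\mathcal F$, the spectral density is not $\mathcal E$-estimable, either in $L_1$ or for the loss $l$. Neither is the innovation variance $\exp\int\log f$.*

*(c) Fix $0<d<1/2$. Let $\mathcal F$ consist of $|1-e^{\mathrm i\lambda}|^{-2d}$ and the short-memory densities $|1-re^{\mathrm i\lambda}|^{-2d}$, $1/2\le r<1$. On $\mathcal F$, the long-memory parameter is not $\mathcal B$-estimable.*

Each density in (b) and (c) has the form (1.1) for every $\beta$, with some finite $L$. The only thing missing, compared with (a), is a known bound on $L$. Part (c) contrasts with linear processes, for which $d$ can be estimated without such a bound (Robinson [12]).

The three conditions of Theorem 2.1 are distinct. On the continuous densities between 1 and 2, an autocovariance is $\mathcal E$-estimable. The innovation variance is $\mathcal B$-estimable but not $\mathcal E$-estimable. The long-run variance $f(0)$, a limit of Fejér means, is $\mathcal N$-estimable but not $\mathcal B$-estimable.

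The theorem also explains the role of compactness. A $\rho$-closed family satisfying (2.1) is $\rho$-compact. On such a family, the spectral density is therefore $\mathcal E$-estimable in $L_1$ *if and only if the family is $L_1$-compact*.

The upper bound on $f_i$ in Theorem 2.2 cannot simply be omitted. Let $v_i$ be the even triangular bump of height one and integral $8^{-i}$, and put $f_i=1+4^iv_i$, so that $f_i\to1$ in $L_1$. Reject $f=1$ if $\int v_iI_n>2^i\int v_i$ for some $i$. Under an ergodic white noise the $i$th inequality has probability at most $2^{-i}$, and for fixed $i$ this probability tends to zero. Under $f_i$ it tends to one. So this test is consistent.

We have no characterisation for arbitrary families. Our negative results use non-Gaussian series, and do not address the rate for Gaussian data when $L=\infty$.

## 3. Proof of Theorem 2.2(a)

We construct a compact set of laws, all with the same spectral density. In this set the ergodic laws are generic, and the mixtures that give a fixed weight to the alternatives are dense. Baire's theorem then provides the series. Genericity of ergodic laws in the space of all stationary laws goes back to Parthasarathy [9].

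### 3.1. Notation and preliminary results

Fix $A>0$ and let $\Omega=\{z\in\mathbb C^{\mathbb Z}:\sup_t|z_t|\le A\}$, with the product topology. Put
$$(Sz)_t=z_{t+1},\qquad R_\phi z=e^{\mathrm i\phi}z,\qquad (M_xz)_t=e^{\mathrm ixt}z_t,$$
so that $SM_x=R_xM_xS$. A finite measure on $\Omega$ is *invariant* if $S$ and all the $R_\phi$ preserve it. The set $\mathcal P$ of invariant probability measures is compact and metrisable for weak convergence. Ergodicity refers to $S$.

The spectral measure of an invariant $P$ is defined by the covariances $\int z_k\bar z_0\,dP$. It is linear and increasing in $P$, and we denote its density by $s(P)$ when it exists. In this section, densities on $\mathbb T$ need not be even.

If $z_t=\sum_{k\le D}c_ke^{\mathrm ix_kt}$ with distinct $x_k\in\mathbb T$, put $\mu_z=\sum_k|c_k|^2\delta_{x_k}$. Call an invariant measure $m$ *white* if all the $M_x$ preserve it and it is carried by such sequences, for some fixed $D$. Sums and positive multiples of white measures are white, and so is the mass $\delta_0$ at the zero sequence.

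Let $m$ be white and $P\le m$ invariant. Averaging $z_{t+k}\bar z_t$ over $t$ shows that $P$ has spectral measure $\int\mu_z\,dP(z)$. The spectral measure of $m$ is a multiple of Lebesgue measure, so $s(P)$ exists. Replacing $z$ by $M_xz$ and integrating over $x$ gives
$$m\{z:\mu_z(E)>0\}\le D\,|E|\,m(\Omega). \tag{3.1}$$
We always take versions of the densities $dP/dm$ that are invariant everywhere under $S$ and the $R_\phi$.

For integrable $u\ge0$, let $\Sigma(u)$ be the image of the measure with density $u(x)$ on $\mathbb T^2$ under $(x,\phi)\mapsto(Ae^{\mathrm i(xt+\phi)})_t$. It has mass $\int u$ and spectral density $A^2u$, and $\Sigma(1)$ is white.

Fix a nonprincipal ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for limits along it. Bounded sequences in $L_\infty$ have weak-star limits, and uniformly integrable sequences have weak limits in $L_1$. In particular, if $P_i\le m$ are invariant, then $P=\operatorname{Lim}P_i$ exists setwise and $s(P)=\operatorname{Lim}s(P_i)$.

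A *target* is a uniformly integrable sequence $\mathbf g=(g_i)$ of nonnegative functions on $\mathbb T$ whose limit $g=\operatorname{Lim}g_i$ satisfies $\int g\le A^2/2$. Let $\mathcal M(\mathbf g)$ be the set of $P\in\mathcal P$ for which there exist a white $m$ and $P_i\in\mathcal P$ with
$$P_i\le m,\qquad s(P_i)\le g_i,\qquad \operatorname{Lim}P_i=P. \tag{3.2}$$
For a measure $Q$ of mass at most one, put $Q^+=Q+(1-Q(\Omega))\delta_0$. If (3.2) holds for invariant measures $P_i$ of arbitrary mass and $P(\Omega)\le1$, then $P^+\in\mathcal M(\mathbf g)$. Indeed, one can replace $P_i$ by $(P_i/\max\{1,P_i(\Omega)\})^+$ and $m$ by $m+\delta_0$.

Every $P$ in the closure of $\mathcal M(\mathbf g)$ has a spectral density $s(P)\le g$. Define
$$\Delta(P)=\int g-\int|z_0|^2\,dP,\qquad \mathcal K(\mathbf g)=\{P\in\overline{\mathcal M(\mathbf g)}:\Delta(P)=0\}.$$
The set $\mathcal K(\mathbf g)$ is compact, and all its elements have spectral density $g$. If $\mathbf g^0,\dots,\mathbf g^J$ are targets and $q_0,\dots,q_J>0$ sum to one, the definitions give
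$$\sum_jq_j\mathbf g^j=\mathbf g\quad\Longrightarrow\quad\sum_jq_j\mathcal K(\mathbf g^j)\subset\mathcal K(\mathbf g). \tag{3.3}$$

**Lemma 3.1.** *For $P\in\mathcal M(\mathbf g)$ there is $P'\in\mathcal K(\mathbf g)$ with $P'\ge(1-\eta)P$, where $\eta=2\Delta(P)/A^2\le1$. In particular $\mathcal K(\mathbf g)$ is not empty.*

*Proof.* With $P_i$ as in (3.2), put $\sigma_i=g_i-(1-\eta)s(P_i)\ge0$ and $\sigma=\operatorname{Lim}\sigma_i$. Then
$$\int\sigma\le\Delta(P)+\eta A^2/2=\eta A^2.$$
For $B<\infty$, the measures $(1-\eta)P_i+\Sigma(\min\{\sigma_i,B\}/A^2)$ are dominated by a common white measure and have spectral densities at most $g_i$. Hence
$$\big((1-\eta)P+\Sigma(\sigma^B/A^2)\big)^+\in\mathcal M(\mathbf g),\qquad\sigma^B=\operatorname{Lim}\min\{\sigma_i,B\}.$$
By uniform integrability, $\sigma^B\to\sigma$ in $L_1$ as $B\to\infty$. The limit $P'=((1-\eta)P+\Sigma(\sigma/A^2))^+$ has spectral density $g$. For the last assertion take $P=\delta_0$. ∎

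The next lemma says that most of the mass of a bounded density can be arranged so that it stays under that density when it is moved along a short arithmetic progression. We use Szemerédi's theorem [16]: for all $K$ and $\alpha>0$ there is $N$ such that every subset of $\{1,\dots,N\}$ with at least $\alpha N$ elements contains a $K$-term arithmetic progression with positive difference. The first step of the proof is the averaging argument of Varnavides [17].

**Lemma 3.2.** *Let $\mathbb T$ act measurably on a finite measure space $(\mathcal Y,m)$ by measure-preserving maps $M_x$. Given $q\in\mathbb N$, $r>0$ and $0<\epsilon<1$, there is $B<\infty$ with the following property. For every measurable $a:\mathcal Y\to[0,1]$ there is a measurable $b:\mathcal Y\times(0,r)\to[0,B]$ such that*
$$\int_0^rb(M_{-kx}y,x)\,dx\le a(y)\quad(|k|\le q),\qquad \int\!\!\int_0^rb\,dx\,dm\ge\int a\,dm-\epsilon. \tag{3.4}$$
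*Moreover, $b(Vy,x)=b(y,x)$ for every map $V$ that leaves all the functions $a\circ M_x$ unchanged.*

*Proof.* We may assume $m(\mathcal Y)=1$. Choose $K\ge4q/\epsilon$, and let $N$ be given by Szemerédi's theorem for $K$ and $\alpha=\epsilon/8$. For measurable $u:\mathcal Y\to[0,1]$ put
$$\Lambda(u)=\frac1r\int_0^r\!\int\prod_{l=0}^{K-1}u(M_{lx}y)\,dm(y)\,dx .$$
We claim that
$$\int u\,dm\ge\epsilon/2\quad\Longrightarrow\quad\Lambda(u)\ge\kappa:=(\epsilon/4)^K\frac{\epsilon}{8N^3}. \tag{3.5}$$

The set $H=\{u\ge\epsilon/4\}$ has measure at least $\epsilon/4$. So, for each $x$, the set of $y$ such that $M_{jx}y\in H$ for at least $\epsilon N/8$ indices $j\le N$ has measure at least $\epsilon/8$. For such $y$ these indices contain a $K$-term progression. Writing $H(x)=\{y:M_{lx}y\in H,\ 0\le l<K\}$ and summing over the first term and the difference, we get
$$\epsilon/8\le N\sum_{k=1}^Nm(H(kx)).$$
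Integration over $0<x<r/N$ gives $\epsilon r/(8N)\le N^2\int_0^rm(H(x))\,dx$, which proves (3.5).

Now set $u_0=a$ and, recursively,
$$w_\nu(y,x)=\frac1{Kr}\prod_{l=0}^{K-1}u_\nu(M_{lx}y),\qquad u_{\nu+1}(y)=u_\nu(y)-\sum_{l=0}^{K-1}\int_0^rw_\nu(M_{-lx}y,x)\,dx.$$
Each product in the last sum contains the factor $u_\nu(y)$. Hence $0\le u_{\nu+1}\le u_\nu$. Also $\int u_{\nu+1}\,dm=\int u_\nu\,dm-\Lambda(u_\nu)$. By (3.5), $\int u_{\nu_1}dm\le\epsilon/2$ for $\nu_1=\lceil1/\kappa\rceil$. Put
$$w=\sum_{\nu<\nu_1}w_\nu,\qquad b(y,x)=\sum_{l=q}^{K-1-q}w(M_{-lx}y,x).$$
Then $b\le\nu_1/r$. For $|k|\le q$, the first integral in (3.4) is at most
$$\sum_{l=0}^{K-1}\int_0^rw(M_{-lx}y,x)\,dx=a(y)-u_{\nu_1}(y)\le a(y).$$
The mass of $b$ is $(1-2q/K)\int(a-u_{\nu_1})\,dm\ge\int a\,dm-\epsilon$. The invariance property passes through the recursion. ∎

**Lemma 3.3.** *For every target $\mathbf g$, the ergodic measures form a dense $G_\delta$ subset of $\mathcal K(\mathbf g)$.*

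*Proof.* Let $\Psi$ be a countable family of functions $\psi:\Omega\to[-1,1]$, each a Lipschitz function of finitely many coordinates, whose span is dense in the real continuous functions. Include $|z_0|^2/A^2$ in $\Psi$. Put $\psi_N=N^{-1}\sum_{t<N}\psi\circ S^t$, $\bar\psi=\limsup_N\psi_N$ and $P\psi=\int\psi\,dP$. By the ergodic theorem,
$$D_\psi(P):=\int|\bar\psi-P\psi|\,dP=\inf_N\int|\psi_N-P\psi|\,dP.$$
Thus $D_\psi$ is upper semicontinuous, and $P$ is ergodic exactly when $D_\psi(P)=0$ for all $\psi\in\Psi$. It suffices to prove that each open set $\{D_\psi<\delta\}$ is dense in $\mathcal K(\mathbf g)$.

Fix a finite $\Psi_0\subset\Psi$ containing $|z_0|^2/A^2$, and $0<\epsilon<1$. We show below that for every $P\in\mathcal M(\mathbf g)$ there is $P'\in\mathcal M(\mathbf g)$ with
$$\int|\bar\psi-P\psi|\,dP'\le5\epsilon\qquad(\psi\in\Psi_0). \tag{3.6}$$
This is enough. Given $P_*\in\mathcal K(\mathbf g)$, choose $P$ with $|P\psi-P_*\psi|\le\epsilon$ on $\Psi_0$. Then $\Delta(P')\le6\epsilon A^2$, and Lemma 3.1 gives $P''\in\mathcal K(\mathbf g)$ with $\int|\bar\psi-P_*\psi|\,dP''\le30\epsilon$. Hence $|P''\psi-P_*\psi|\le30\epsilon$ and $D_\psi(P'')\le60\epsilon$ on $\Psi_0$.

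*Switching between copies.* Take $m,P_i$ as in (3.2), and put $a_i=dP_i/dm$. Choose $J\ge\epsilon^{-2}$, and $N$ such that $\int|\psi_N-\bar\psi|\,dP\le\epsilon$ on $\Psi_0$. Divide $\mathbb T$ into equal arcs $V_1,\dots,V_J$, and let $\iota(\omega)$ be the index of the arc containing $\omega$. Let $G_j$ be the Fejér mean of degree $q$ of $1_{V_j}$. Then
$$G_j\ge0,\qquad\sum_jG_j=1,\qquad\sum_j\sum_{|k|\le q}|\hat G_j(k)|^2\le1.$$
For $\mathbf z=(z^1,\dots,z^J)\in\Omega^J$, $0<x<r$ and $\omega\in\mathbb T$, define $\Gamma=\Gamma(\mathbf z,x,\omega)\in\Omega$ by
$$\Gamma_t=\sum_{j=1}^JG_j(\omega+tx)\,z^j_t .$$
The average over $\omega$ of $|\Gamma_t-z_t^{\iota(\omega)}|$ is at most $A(\sum_j\|G_j-1_{V_j}\|_1+2J|t|r)$. We can therefore fix $q$ large and $r$ small so that, for all $\mathbf z$, $x$ and $\psi\in\Psi_0$,
$$\int|\psi_N(\Gamma)-\psi_N(z^{\iota(\omega)})|\,d\omega\le\epsilon. \tag{3.7}$$

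*The spectral constraint.* Apply Lemma 3.2 to $a_i^{\otimes J}$ on $(\Omega^J,m^{\otimes J})$, with $M_x$ acting on all coordinates. We obtain functions $b_i\le B$, where $B$ does not depend on $i$. Each $b_i$ is unchanged when $S$ or $R_\phi$ is applied to any one coordinate $z^j$.

Let $P_i'$ be the image under $\Gamma$ of $b_i\,dm^{\otimes J}dx\,d\omega$. We have
$$S\Gamma(\mathbf z,x,\omega)=\Gamma(S\mathbf z,x,\omega+x),$$
and $\Gamma$ commutes with rotations and modulations. So $P_i'$ is invariant. It is dominated by the image of $B\,dm^{\otimes J}dx\,d\omega$. This measure is white, since $\Gamma$ is a sum of at most $DJ(2q+1)$ exponentials.

In the covariances of $\Gamma$, terms involving two different coordinates $z^j$ vanish by rotation invariance. Terms involving two different Fourier coefficients of $G_j$ vanish on integrating over $\omega$. Hence
$$s(P_i')=\sum_j\sum_{|k|\le q}|\hat G_j(k)|^2\,s(P_{i,j,k}),$$
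where $P_{i,j,k}$ is the image of $b_i\,dm^{\otimes J}dx$ under $(\mathbf z,x)\mapsto M_{kx}z^j$. This image is invariant, and by (3.4) it is at most $P_i$. Therefore $s(P_i')\le g_i$, and
$$P'=(\operatorname{Lim}P_i')^+\in\mathcal M(\mathbf g).$$

*Time averages.* The measure $\operatorname{Lim}P_i'$ is the image under $\Gamma$ of $\nu=b\,dm^{\otimes J}dx\,d\omega$, where $b=\operatorname{Lim}b_i$. The mass of $\nu$ lies in $[1-\epsilon,1]$. Testing against product functions shows that $\operatorname{Lim}P_i^{\otimes J}=P^{\otimes J}$. So the $\mathbf z$-marginal of $\nu$ is at most $P^{\otimes J}$, by (3.4) with $k=0$. By (3.7) and the choice of $N$,
$$\int|\psi_N(\Gamma)-\bar\psi(z^{\iota(\omega)})|\,d\nu\le2\epsilon.$$

Take time averages under the map $(\mathbf z,x,\omega)\mapsto(S\mathbf z,x,\omega+x)$, which preserves $\nu$. The first function averages to $\bar\psi(\Gamma)$. Because $b$ is bounded, $x/2\pi$ is irrational $\nu$-almost everywhere, so the second averages to $J^{-1}\sum_j\bar\psi(z^j)$. Time averaging contracts the $L_1$ norm. Under $P^{\otimes J}$, the last mean is within $J^{-1/2}\le\epsilon$ of $P\psi$ in $L_1$. Thus
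$$\int|\bar\psi(\Gamma)-P\psi|\,d\nu\le3\epsilon .$$
The mass added at zero contributes at most $2\epsilon$, and (3.6) follows. ∎

**Lemma 3.4.** *Let $0<c\le1/2$, and let $\mathbf g$ be a target with $g_i\le g/(2c)$, $\int g_i\le A^2/2$ and $\int g\le A^2/4$. Consider the elements of $\mathcal K(\mathbf g)$ of the form $\sum_{j=0}^Jq_jQ_j$, where the $q_j>0$ sum to one, $q_1+\dots+q_J=c$, $Q_0\in\mathcal P$, and each $Q_j$ with $j\ge1$ is ergodic with spectral density equal to one of the $g_i$. These elements are dense in $\mathcal K(\mathbf g)$.*

*Proof.* Fix $0<\epsilon<1$. Approximate a given element of $\mathcal K(\mathbf g)$ by $P\in\mathcal M(\mathbf g)$ with $\Delta(P)\le\epsilon$. Take $m,P_i$ as in (3.2), and put $a_i=dP_i/dm$ and $a=dP/dm$.

The pair $(a,g)$ is in the weak closure of $\{(a_i,g_i)\}$ in $L_1(m)\times L_1(\mathbb T)$. By Mazur's theorem it is a norm limit of convex combinations
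$$(\bar a,\bar g)=\sum_{j=1}^Jp_j(a_{i_j},g_{i_j}),\qquad p_j>0.$$
Note that $\bar g=0$ wherever $g=0$. We can therefore choose a combination with $\int|\bar a-a|\,dm\le\epsilon$ for which the set $E=\{\bar g>(1+\epsilon)g\}$ has arbitrarily small measure. By (3.1), we may assume that $\chi(z)=1\{\mu_z(E)=0\}$ satisfies $P(\chi=0)\le\epsilon$. Define
$$q_0=1-c,\qquad w_0=(1-\epsilon)\chi,\qquad h_0=\frac{g-c\bar g}{1-c},$$
$$q_j=cp_j,\qquad w_j=\frac{\chi\,a_{i_j}}{\max\{a,\bar a\}},\qquad h_j=g_{i_j}\qquad(1\le j\le J),$$
with $0/0=0$. Then $\sum_jq_jh_j=g$, $h_j\ge0$ and $\int h_j\le A^2/2$. The function $w=\sum_jq_jw_j$ is at most one. Since $a\sum_{j\ge1}p_jw_j=\chi\min\{a,\bar a\}$,
$$\int(1-w)\,dP\le2\epsilon. \tag{3.8}$$

Put $u_{j,i}=s(w_jP_i)$ and $u_j=s(w_jP)=\operatorname{Lim}u_{j,i}$. For $j\ge1$ we have $w_jP\le P_{i_j}$, so $u_j\le h_j$. For $j=0$ we have $u_0\le(1-\epsilon)g1_{E^c}\le h_0$, because $c\le1/2$. In all cases $w_jP$ has mass at most one.

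It remains to share out the unused part $\sigma_i=g_i-\sum_jq_ju_{j,i}\ge0$ of the spectrum. Its limit is $\sigma=\sum_jq_j(h_j-u_j)$. Put $\kappa_j=(h_j-u_j)/\sigma$ where $\sigma>0$, and $\kappa_j=1$ elsewhere. Then $\kappa_j\ge0$ and $\sum_jq_j\kappa_j=1$. The sequences
$$g^j_i=u_{j,i}+\kappa_j\sigma_i$$
satisfy $\sum_jq_j\mathbf g^j=\mathbf g$. They are thus uniformly integrable, and they are targets with limits $h_j$. Also $P^j=(w_jP)^+$ belongs to $\mathcal M(\mathbf g^j)$.

Let $\Delta_j=\int(h_j-u_j)$. By (3.8), $\sum_jq_jP^j$ is within $2\epsilon$ of $P$ in total variation, and
$$\sum_jq_j\Delta_j=\int\sigma\le\epsilon+2\epsilon A^2.$$
Lemma 3.1 gives an element of $\mathcal K(\mathbf g^j)$ within $2\Delta_j/A^2$ of $P^j$ in total variation. Lemma 3.3 gives an ergodic $Q_j\in\mathcal K(\mathbf g^j)$ arbitrarily close to that element in the weak topology. Its spectral density is $h_j$. By (3.3), $\sum_jq_jQ_j\in\mathcal K(\mathbf g)$. As $\epsilon$ was arbitrary, the lemma follows. ∎

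### 3.2. Proof of Theorem 2.2(a)

Since the $f_i$ are dominated by $C_0f$, they converge to $f$ weakly in $L_1$. In particular $f\ge f_*$ and $C_0\ge1$. Put
$$g_i=f_i-f_*/2,\qquad g=f-f_*/2,\qquad c=\frac1{4C_0},\qquad A^2=8C_0\gamma_f(0). \tag{3.9}$$
Then $g\ge f/2$, and $\mathbf g=(g_i)$ satisfies the assumptions of Lemma 3.4.

Let $W$ be Gaussian with spectral density $f_*/2$. Given $P\in\mathcal P$, draw $z$ from $P$ independently of $W$, and set
$$X_t=\sqrt2\,\operatorname{Re}z_t+W_t,\qquad p_n(P)=E\varphi_n(X_1,\dots,X_n).$$
By rotation invariance, $X$ is centred, and if $s(P)$ is even then $X$ has spectral density $s(P)+f_*/2$. If $P$ is ergodic then so is $X$, because $W$ is mixing. The series $X$ has the restricted form described in the theorem.

The matrix $T_n(f_*)$ is positive definite, so $E[\varphi_n\mid z]$ is a continuous function of $z_1,\dots,z_n$. Thus $p_n$ is continuous and affine on $\mathcal P$.

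By assumption, $p_n(Q)\to1$ whenever $Q$ is ergodic with spectral density one of the $g_i$. Every mixture in Lemma 3.4 therefore has $\liminf_np_n\ge c$. So for each $N$ the open set
$$U_N=\{P\in\mathcal K(\mathbf g):p_n(P)>c/2\text{ for some }n\ge N\}$$
is dense. By Lemma 3.3 and Baire's theorem, some ergodic $P$ lies in all the $U_N$. The corresponding series has spectral density $f$ and satisfies (2.2). ∎

## 4. Proofs of the remaining results

### 4.1. Proof of Theorem 2.2(b)

For a spectral density $u$ with integrable logarithm, let $D_u$ be the outer function with $|D_u|^2=u$ and $D_u(0)>0$. By the Wold decomposition, a series $Y$ with spectral density $u$ equals $D_u(B)\xi$. Here $B$ is the backward shift, and the $\xi_t$ are orthonormal, with $\xi_t$ in the closed linear span of $\{Y_s:s\le t\}$. We need the following standard fact:
$$\|u_k-u\|_1\to0,\quad u_k\ge v,\quad\log v\in L_1\quad\Longrightarrow\quad\|D_{u_k}-D_u\|_2\to0. \tag{4.1}$$
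Indeed, $\log u_k\to\log u$ in $L_1$ by uniform integrability. So $D_{u_k}\to D_u$ in the open disc, hence weakly in $L_2$, and the norms converge.

Keep $g_i,g,c$ from (3.9). Let $\varepsilon_t=(\varepsilon_t^0,\varepsilon_t^1,\dots)$ have independent uniform components. Realise $W$ as a causal function of component 0. For a causal function $Y$ of the other components, put $p_n(Y)=E\varphi_n(Y+W)$. Because of the Gaussian smoothing, $p_n$ is Lipschitz for the distance $\{E(Y_0-Y_0')^2\}^{1/2}$.

We claim the following. If $Y$ is a causal function of components $1,\dots,k$ with spectral density $g$, then for every $N$ there are causal functions $Y'$ of components $1,\dots,k+1$, arbitrarily close to $Y$, with spectral density $g$ and $p_n(Y')>c/2$ for some $n\ge N$.

Write $Y=D_g(B)\xi$ and $h=(g-cg_i)/(1-c)\ge g/2$. By (4.1), both
$$Y^+=D_{g_i}(B)\xi\qquad\text{and}\qquad Y^-=D_h(B)\xi$$
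are close to $Y$ when $i$ is large. Fix such an $i$. The series $Y^++W$ is in $\mathcal B$ and has spectral density $f_i$, so we can fix $n\ge N$ with $p_n(Y^+)>3/4$.

Use component $k+1$ to build a stationary chain $\zeta_t\in\{0,1\}$ which, at each step, is redrawn from the Bernoulli$(c)$ law with probability $\delta$ and otherwise keeps its value. Put
$$Y^\delta_t=\zeta_tY_t^++(1-\zeta_t)Y_t^-.$$
This series is close to $Y$ uniformly in $\delta$, and $p_n(Y^\delta)\ge\frac34c(1-\delta)^n$. Its spectral density is
$$g^\delta=|cD_{g_i}+(1-c)D_h|^2+c(1-c)\,K_\delta*|D_{g_i}-D_h|^2,$$
where $K_\delta$ is the Poisson kernel of radius $1-\delta$.

As $\delta\to0$, $g^\delta\to cg_i+(1-c)h=g$ in $L_1$. The first term of $g^\delta$ is the squared modulus of a nonzero $H^2$ function, so its logarithm is integrable. Write $Y^\delta=D_{g^\delta}(B)\xi^\delta$ and put $Y'=D_g(B)\xi^\delta$. By (4.1), the distance from $Y'$ to $Y^\delta$ tends to zero. This proves the claim.

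Start from a Gaussian series and apply the claim repeatedly, with $N\to\infty$. Choose the distances summable, and so small that every inequality already obtained survives in the limit. The $L_2$ limit $Y^\infty$ is causal and has spectral density $g$. The series $Y^\infty+W$ satisfies (2.2). ∎

### 4.2. Proof of Theorem 2.1

*Necessity in (a) and (b).* If $\Phi$ is discontinuous at $f$, there are $f_i\to f$ in the relevant metric with $\Phi(f_i)$ at distance at least $2\delta>0$ from $\Phi(f)$. By (2.1), $f_*\le f_i\le C_0f$. Given a consistent estimator, let $\varphi_n$ be the conditional probability, given the data, that $\hat\Phi_n$ is farther than $\delta$ from $\Phi(f)$. Theorem 2.2 gives a contradiction.

*Sufficiency in (a).* Fix an enumeration of a countable $\rho$-dense subset of $\mathcal F$. Let $\hat f_n$ be its first element whose $\rho$-distance from $I_n$ is within $1/n$ of the infimum. Then
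$$\rho(\hat f_n,f)\le2\rho(I_n,f)+1/n\to0$$
almost surely, and we take $\hat\Phi_n=\Phi(\hat f_n)$.

*Sufficiency in (b).* By the same selection, now in $L_1$, it is enough to estimate $f$ consistently in $L_1$. We use the usual approximation by finitely dependent series; see Peligrad and Wu [10] for Fourier analysis under comparable assumptions. Let $\tilde f_X$ be the convolution of $I_n$ with the Fejér kernel of degree $k_n$, where $k_n\to\infty$ and $k_n/n\to0$.

Given $\eta>0$, choose a bounded, centred function $Y_t$ of $\varepsilon_t,\dots,\varepsilon_{t-m}$ with $E(X_0-Y_0)^2\le\eta$. At each frequency, $\tilde f_X^{1/2}$ is a seminorm of the data, and so is $(EI_n)^{1/2}$. Integrating, and using Fejér's theorem for the second inequality, we get
$$E\|\tilde f_X^{1/2}-\tilde f_Y^{1/2}\|_2^2\le\eta,\qquad\|f^{1/2}-f_Y^{1/2}\|_2^2\le\eta,$$
where $f_Y$ is the spectral density of $Y$. The sample autocovariances of $Y$ have variance $O(1/n)$ uniformly in the lag, and $f_Y$ is a trigonometric polynomial. Hence $E\|\tilde f_Y-f_Y\|_2^2\to0$. Since $\eta$ is arbitrary, $\|\tilde f_X-f\|_1\to0$ in probability.

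*Part (c).* If $\hat\Phi_n$ is consistent, the functions $f\mapsto\tan(E_f\arctan\hat\Phi_n)$ converge to $\Phi$. They are $\rho$-continuous because $T_n(f)$ is positive definite.

Conversely, let $\Phi_m\to\Phi$ pointwise, with each $\Phi_m$ $\rho$-continuous. For Gaussian data, each sample autocovariance has variance at most
$$2n^{-2}\operatorname{tr}T_n(f)^2\le2C_0^2n^{-2}\operatorname{tr}T_n(f_*)^2,$$
which tends to zero by the Riemann–Lebesgue lemma. Its bias also tends to zero uniformly on $\mathcal F$. So there are constants $\delta_n\to0$ such that, with $\hat f_n$ as above, $\rho(\hat f_n,f)\le\delta_n$ with probability tending to one for every $f\in\mathcal F$.

Let $\hat m$ be the largest $m\le n$ for which $\Phi_m$ oscillates by at most $1/m$ on the closed ball of radius $\delta_n$ about $\hat f_n$, and let $\hat m=1$ if there is none. Continuity of each $\Phi_m$ at $f$ gives $\hat m\to\infty$ in probability. With probability tending to one, $|\Phi_{\hat m}(\hat f_n)-\Phi_{\hat m}(f)|\le1/\hat m$. Thus $\Phi_{\hat m}(\hat f_n)$ is consistent. ∎

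### 4.3. Proof of Theorem 2.3

*Part (a).* The argument follows Hannan's [4] treatment of Gaussian estimators in parametric models. The space $\mathcal G$ is compact, and we identify its points with their densities. The function
$$C(f)=\int(\log f+f_o/f)\in(-\infty,\infty]$$
has its unique minimum at $f_o$.

We first bound $C_n$ from below. Let $u$ be a real, even trigonometric polynomial of degree $q$ with $u(0)=0$. Replace the first and last $q$ observations by zero, and convolve the result with the coefficients of $u$. This gives a vector $p\in\mathbb R^n$. We have
$$\log\det T_n(f)\ge n\int\log f,\qquad \mathbf X'T_n(f)^{-1}\mathbf X\ge2p'\mathbf X-p'T_n(f)p .$$
The map $f\mapsto u^2f$ is continuous from $\mathcal G$ to $C(\mathbb T)$, so its image is compact. By the ergodic theorem, almost surely $p'\mathbf X/n\to\int uf_o$, and $p'T_n(f)p/n\to\int u^2ff_o$ uniformly on $\mathcal G$. Thus, almost surely and uniformly on $\mathcal G$,
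$$C_n(f)\ge C^u(f)-o(1),\qquad C^u(f)=\int\log f+\int(2u-u^2f)f_o .$$

Each $C^u$ is continuous. Approximating $1/f$ by continuous functions that vanish near zero, and these by multiples of $1-\cos\lambda$, shows that $\sup_uC^u(f)=C(f)$. By compactness, for every open neighbourhood $V$ of $f_o$ there is $\eta>0$ such that, almost surely for large $n$,
$$\inf_{f\notin V}C_n(f)\ge C(f_o)+3\eta. \tag{4.2}$$

For the upper bound, choose a neighbourhood $V'$ of $f_o$ on which $C\le C(f_o)+\eta$, and on which $d>0$ if $d_o>0$. Fix $f\in V'$. The Cauchy–Schwarz inequality gives $\mathbf X'T_n(f)^{-1}\mathbf X\le n\int I_n/f$, and Szegő's theorem gives $n^{-1}\log\det T_n(f)\to\int\log f$.

If $d\ge0$, then $1/f$ is continuous. If $d<0$, then $f_o$ is bounded, $\min\{1/f,N\}$ is continuous, and
$$E\int I_n(1/f-N)_+\le\|f_o\|_\infty\int(1/f-N)_+\to0\qquad(N\to\infty).$$
In both cases $\int I_n/f\to\int f_o/f$ in probability. By Fubini's theorem,
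$$\pi\{f\in V':C_n(f)\le C(f_o)+2\eta\}\to\pi(V')>0$$
in probability. With (4.2), this gives $\pi(V^c\mid\mathbf X)\le2e^{-n\eta/2}/\pi(V')$ with probability tending to one.

*Part (b).* The family satisfies (2.1). Its $j$th member has variance one and zero autocovariance at lags $1,\dots,j-1$, so it tends to $1$ in the metric $\rho$. Its $L_1$-distance and its $l$-distance from $1$ are positive and independent of $j$. Its innovation variance is $1/\int e^{a\cos\lambda}<1$. Theorem 2.1(a) applies.

*Part (c).* Put $f=|1-e^{\mathrm i\lambda}|^{-2d}$ and
$$f_r=|1-re^{\mathrm i\lambda}|^{-2d}=\exp\Big\{2d\sum_{j\ge1}\frac{r^j}{j}\cos(j\lambda)\Big\}.$$
Each $f_r$ has long-memory parameter zero. From $|1-re^{\mathrm i\lambda}|^2=(1-r)^2+r|1-e^{\mathrm i\lambda}|^2$ we get $1/2\le f_r\le2f$ for $1/2\le r<1$. By dominated convergence, $f_r\to f$ in $L_1$ as $r\to1$. Given a consistent estimator $\hat d_n$, apply Theorem 2.2(b) with $\varphi_n$ equal to the conditional probability that $\hat d_n<d/2$. This gives a contradiction. ∎
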